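# NO KADEC-TYPE CONDITION CHARACTERIZES THE PROXIMAL EXTREMAL PRINCIPLE

Claude

*Autonomous unpublished manuscript*

**Abstract**

For Fréchet differentiable, locally uniformly convex norms, the proximal extremal principle is known to be equivalent to reflexivity. We ask which norms support the principle once local uniform convexity is dropped. We show that the uniformly smooth equivalent norms on $\ell_2$ that satisfy it form a set outside the $\sigma$-algebra generated by the analytic sets. Hence they cannot be described by any countable Boolean combination of conditions which, like the Kadec property, impose a Borel requirement on all sequences of vectors and functionals. The same is true of the proximal fuzzy sum rule, the density of proximal normals, and the existence of nearest points. In contrast, a space $\ell_2(Y)$ satisfies the principle exactly when $Y$ is reflexive and has a Kadec norm.

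*Mathematics subject classification*: primary 49J52; secondary 46B20, 41A65, 03E15.

*Keywords and phrases*: proximal extremal principle, proximal fuzzy sum rule, nearest point, Kadec norm, analytic set.

## 1. Introduction

All Banach spaces are real. We write $\mathbb B$ for the closed unit ball of a space $X$, and $d_\Omega$ and $\delta_\Omega$ for the distance function and the indicator function of $\Omega\subset X$. A norm is *Kadec* if $x_n\to x$ weakly and $\|x_n\|\to\|x\|$ together imply $x_n\to x$ in norm.

Proximal analysis rests on the existence of nearest points. By Lau [11] and Konjagin [10], every non-empty closed set has nearest points to a dense set of points if and only if $X$ is reflexive and its norm is Kadec. Wang [14] proved that, for a locally uniformly convex and Fréchet differentiable norm, reflexivity is equivalent to the proximal extremal principle, to the proximal fuzzy sum rule, and to the density of proximal normals. His paper starts from the question of whether proximal calculus is available in general reflexive spaces.

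The Kadec property is not the dividing line. Borwein and Fitzpatrick [1] found a reflexive non-Kadec space in which nearest points are dense in the boundary of every closed set. Whether every reflexive space behaves in this way is Question 1 of [2]. One would like an analogue of the Lau–Konjagin theorem: a condition on the unit ball that is necessary and sufficient for proximal calculus.

We prove that no condition of that kind exists, even for uniformly smooth norms on $\ell_2$. Let $S$ be a subset of the Cantor set whose complement is obtained from coanalytic sets by the Souslin operation. Theorem 4.2 gives a continuous family of uniformly smooth norms $\|\cdot\|_\omega$, as close to the Hilbert norm as we wish, with the following behaviour.

- If $\omega\in S$, the proximal extremal principle and the proximal fuzzy sum rule hold.
- If $\omega\notin S$, there is a closed set with Lipschitz boundary that has no nonzero proximal normal.

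The case $S=\emptyset$ answers the question in [2] negatively. The general case shows that the good norms lie outside the $\sigma$-algebra generated by the analytic sets (Corollary 4.3). Its proof depends on a new sufficient condition for proximal calculus, Theorem 3.4, in which an intermediate value property of subgradients replaces the Kadec property. Finally, Theorem 5.1 shows that a simple characterization does exist for $\ell_2$-sums.

Several classical families of norms are known to be non-Borel; see [4, 5, 15]. The Souslin operation on coanalytic sets also occurs in [7], in connection with directional smoothness of norms. Those results concern properties defined directly from the norm. Here the point is to exclude any reformulation of the usual kind for a property that quantifies over all closed sets.

## 2. Proximal constructs and sequential conditions

We use the definitions of [14]. For a closed set $\Omega$ and $x\in\Omega$, the *proximal normal cone* $N_P(x;\Omega)$ consists of $0$ and of all $x^*$ for which some $a\notin\Omega$ satisfies
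$$\|a-x\|=d_\Omega(a),\qquad \langle x^*,a-x\rangle=\|x^*\|\,\|a-x\|.$$
Give $X\times\mathbb R$ the norm $(\|x\|^2+r^2)^{1/2}$. For a lower semicontinuous (lsc) function $f:X\to(-\infty,\infty]$ that is finite at $x$, put
$$\partial_pf(x)=\{x^*:(x^*,-1)\in N_P((x,f(x));\operatorname{epi}f)\}.$$
The *Fréchet subdifferential* $\partial_Ff(x)$ consists of all $x^*$ with $f(x+h)\ge f(x)+\langle x^*,h\rangle-o(\|h\|)$, and $N_F(x;\Omega)=\partial_F\delta_\Omega(x)$. In a reflexive space with a Fréchet differentiable norm, $\partial_pf\subset\partial_Ff$ (see [3, 14]).

We consider five properties of $(X,\|\cdot\|)$.

**(P1)** *Approximation of subgradients.* If $f$ is lsc, $\bar x^*\in\partial_Ff(\bar x)$ and $\epsilon>0$, then there are $x$ and $x^*\in\partial_pf(x)$ with $\|x-\bar x\|$, $|f(x)-f(\bar x)|$ and $\|x^*-\bar x^*\|$ all less than $\epsilon$.

**(P2)** *Proximal extremal principle.* Let $\Omega_1,\Omega_2$ be closed and $\bar x\in\Omega_1\cap\Omega_2$. Suppose that $(\Omega_1-a_{1k})\cap(\Omega_2-a_{2k})\cap U=\emptyset$ for a neighbourhood $U$ of $\bar x$ and sequences $a_{ik}\to0$. Then for each $\epsilon>0$ there are $x_i\in\Omega_i\cap(\bar x+\epsilon\mathbb B)$ and $x_i^*\in N_P(x_i;\Omega_i)$ with
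$$\|x_1^*+x_2^*\|<\epsilon,\qquad \tfrac12-\epsilon\le\|x_i^*\|\le1+\epsilon.$$

**(P3)** *Proximal fuzzy sum rule.* Let $f_1$ be lsc, let $f_2$ be Lipschitz near $\bar x$, and let $x^*\in\partial_p(f_1+f_2)(\bar x)$. Then for each $\epsilon>0$ there are $x_i\in\bar x+\epsilon\mathbb B$ and $x_i^*\in\partial_pf_i(x_i)$ with $|f_i(x_i)-f_i(\bar x)|\le\epsilon$ and $\|x^*-x_1^*-x_2^*\|\le\epsilon$.

**(P4)** *Density of normals.* For every closed $\Omega$, the points $x$ with $N_P(x;\Omega)\ne\{0\}$ are dense in the boundary of $\Omega$.

**(P5)** *Existence of a nearest point.* For every non-empty closed $\Omega\ne X$, some point outside $\Omega$ has a nearest point in $\Omega$.

The following results are known.

**THEOREM 2.1.** (a) (Mordukhovich and Shao [13]; Fabian [6]) *In an Asplund space, and so in a reflexive space, (P2) and (P3) hold with $N_F,\partial_F$ in place of $N_P,\partial_p$.*

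(b) (Wang [14]) *If the norm is locally uniformly convex and Fréchet differentiable, then each of (P2), (P3), (P4) is equivalent to reflexivity.*

Ekeland's principle and the Fréchet sum rule give the following standard fact in reflexive spaces.

**(V)** Let $\varphi$ be continuous, let $\gamma,\rho>0$, and suppose $\varphi\ge\varphi(x_0)-\gamma$ on $x_0+\rho\mathbb B$. Then there are $x\in x_0+\rho\mathbb B$ and $\zeta\in\partial_F\varphi(x)$ with $\|\zeta\|\le3\gamma/\rho$ and $\varphi(x)\le\varphi(x_0)+\gamma$.

Most of the next lemma is contained in the arguments of [14].

**LEMMA 2.2.** *In every Banach space, (P2)$\Rightarrow$(P4)$\Rightarrow$(P5). If $X$ is reflexive, then (P1)$\Rightarrow$(P2). If in addition the norm is Fréchet differentiable, then (P1)$\Rightarrow$(P3)$\Rightarrow$(P5).*

PROOF. To obtain (P4), apply (P2) to $\Omega$ and $\{\bar x\}$, where $\bar x$ is a boundary point. Clearly (P4) implies (P5).

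Next, $\partial_p\delta_\Omega(x)\subset N_P(x;\Omega)$. Indeed, suppose that $(a,b)$ realizes $(x^*,-1)$ as a proximal normal to $\Omega\times[0,\infty)$ at $(x,0)$. Then $x$ is nearest to $a$ in $\Omega$. Equality in the Cauchy–Schwarz inequality shows that $\langle x^*,a-x\rangle=\|x^*\|\|a-x\|$, and that $a\ne x$ if $x^*\neq0$. Hence (P1) and Theorem 2.1(a) give (P2). They also give (P3) when $\partial_p\subset\partial_F$.

Finally, assume (P3) and let $a\notin\Omega$. By Ekeland's principle, some $\bar x\in\Omega$ minimizes $f_2=\|\cdot-a\|+\frac12\|\cdot-\bar x\|$ on $\Omega$. Thus $0\in\partial_p(\delta_\Omega+f_2)(\bar x)$. Away from $a$, all Fréchet subgradients of $f_2$ have norm at least $1/2$. So (P3) produces a nonzero proximal subgradient of $\delta_\Omega$. □

We now make the phrase "Kadec-type" precise. The equivalent norms on $\ell_2$ form a standard Borel space, whose Borel structure is generated by the evaluations at points. A *sequential condition* on a norm has the form

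> all sequences $(x_n)$ of vectors and $(x_n^*)$ of functionals satisfy $R$,

where $R$ is a Borel relation between the norm and the two sequences. The Kadec property, strict convexity, local uniform convexity, and Gâteaux and Fréchet differentiability are examples.

A *Kadec-type condition* is any condition built from sequential conditions by negations and by countable conjunctions and disjunctions. A sequential condition defines a coanalytic set of norms. A Kadec-type condition therefore defines a set in $\sigma(\Sigma^1_1)$, the $\sigma$-algebra generated by the analytic sets.

Let $\Delta$ be the Cantor set. Denote by $\mathcal S$ the class of sets
$$S=\{\omega\in\Delta:\ \text{for every }\alpha\in\mathbb N^{\mathbb N}\text{ there is }n\text{ with }\omega\in S_{\alpha|n}\},\tag{2.1}$$
where the sets $S_\sigma\subset\Delta$, indexed by finite sequences $\sigma$ of positive integers, are analytic.

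**LEMMA 2.3.** *The class $\mathcal S$ contains every subset of $\Delta$ in $\sigma(\Sigma^1_1)$, and also a set that is not in $\sigma(\Sigma^1_1)$.*

PROOF. This is classical. The complements of the sets (2.1) are the results of the Souslin operation on coanalytic sets. They include all analytic and coanalytic sets. Since the Souslin operation is idempotent, they are closed under countable unions and intersections [9, Section 25]. This proves the first assertion.

Let $U\subset\Delta\times\Delta$ be a universal analytic set. Identify $\Delta$ with a countable power of itself, writing $\omega=(\omega_\sigma)_\sigma$. Define $S$ by (2.1) with $S_\sigma=\{\omega:(\omega_\sigma,\omega)\in U\}$. If $\Delta\setminus S$ were in $\mathcal S$, it would be given by a scheme $\{\omega:(\omega^*_\sigma,\omega)\in U\}$ for some $\omega^*$. Then $\omega^*\in S$ would be equivalent to $\omega^*\notin S$. Hence $S\notin\sigma(\Sigma_1^1)$. □

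## 3. Proximal calculus without the Kadec property

Put $g=\frac12\|\cdot\|^2$. Its conjugate $g^*$ is half the square of the dual norm. The relation $u\in\partial g^*(p)$ means that $u$ minimizes $g-p$, or equivalently that $\langle p,u\rangle=\|u\|^2=\|p\|^2$.

For a proper lsc function $f$ that is bounded below, and for $\lambda>0$, consider the envelope
$$E_\lambda(a)=\inf_u\,[f(a-\lambda u)+\lambda g(u)].$$
It is Lipschitz on bounded sets, and its minimizing sequences are bounded. Our first lemma is the argument that Borwein and Fitzpatrick [1] use for distance functions.

**LEMMA 3.1.** *Let $h:X\to(-\infty,\infty]$ be convex, let $E(a)=\inf_u[f(a-u)+h(u)]$ be finite-valued, and let $p\in\partial_FE(a)$. Then every bounded minimizing sequence $(u_n)$ for $E(a)$ is a minimizing sequence for $h-p$.*

PROOF. For $v\in\operatorname{dom}h$ and $0<\theta<1$, convexity gives
$$E(a+\theta(v-u_n))\le f(a-u_n)+h(u_n)+\theta(h(v)-h(u_n)).$$
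Given $\epsilon>0$, fix $\theta$ so small that, for all $n$, the left side is at least $E(a)+\theta\langle p,v-u_n\rangle-\theta\epsilon$. Then
$$\limsup_n\,[h(u_n)-\langle p,u_n\rangle]\le h(v)-\langle p,v\rangle+\epsilon.\qquad\square$$

In particular, if $p\in\partial_FE_\lambda(a)$, then minimizing sequences for $E_\lambda(a)$ are minimizing for $g-p$.

The next lemma adapts the usual approximation of Fréchet normals by proximal ones (compare [8, 14]). It allows the parameter of the envelope to change.

**LEMMA 3.2.** *A reflexive space satisfies (P1) if it has the following property.*

**(M)** *Let $f$ be proper, lsc and bounded below, let $p\in\partial_FE_\lambda(a)$, and let $\epsilon>0$. Then there are $\mu\in(0,\lambda]$, $b\in X$ and $q\in\partial_FE_\mu(b)$ such that the infimum $E_\mu(b)$ is attained and*
$$\|q-p\|<\epsilon,\qquad\|b-a\|\le\lambda(\|p\|+1),\qquad E_\mu(b)\le E_\lambda(a)+\lambda.$$

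PROOF. We may assume that $\bar x=0$ and $f(0)=0$. Let $\bar p\in\partial_Ff(0)$ and $0<\epsilon<1$. Choose $r>0$ with $f(x)\ge\langle\bar p,x\rangle-\epsilon\|x\|$ on $r\mathbb B$, and take the envelopes of $f_0=f+\delta_{r\mathbb B}$. For $\bar u\in\partial g^*(\bar p)$ and all $a$,
$$E_\lambda(a)\ge\langle\bar p,a\rangle-\epsilon\|a\|-\tfrac\lambda2(\|\bar p\|+\epsilon)^2,\qquad E_\lambda(\lambda\bar u)\le\langle\bar p,\lambda\bar u\rangle-\tfrac\lambda2\|\bar p\|^2.$$
Put $C=2\|\bar p\|+2$. Apply (V) to $E_\lambda-\bar p$ on $\lambda\bar u+\lambda\mathbb B$, with $\gamma=C\epsilon\lambda$. We obtain a point $a$ of this ball and $p\in\partial_FE_\lambda(a)$ with $\|p-\bar p\|\le3C\epsilon$.

Take $\mu,b,q$ from (M), let $u$ attain $E_\mu(b)$, and put $x=b-\mu u$. Then $\|q-\bar p\|\le(3C+1)\epsilon$, and $u\in\partial g^*(q)$ by Lemma 3.1. As $\lambda\downarrow0$ we have $\|x\|=O(\lambda)$ and
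$$-(\|\bar p\|+1)\|x\|\le f(x)\le E_\mu(b)\le\frac{\|a\|^2}{2\lambda}+\lambda=O(\lambda).$$

It remains to show that $q\in\partial_pf(x)$ once $\|x\|<r$. For $(y,s)\in\operatorname{epi}f_0$, the minimality of $x$ gives
$$\|b-y\|^2+(s-f(x)+\mu)^2\ge\|b-y\|^2+2\mu(s-f(x))+\mu^2\ge\|b-x\|^2+\mu^2.$$
So $z=(x,f(x))$ is a nearest point of $\operatorname{epi}f_0$ to $z+\theta(u,-1)$ for $\theta=\mu$, and hence for $0<\theta\le\mu$. The two epigraphs agree near $z$, so for small $\theta$ it is also a nearest point of $\operatorname{epi}f$. The functional $(q,-1)$ attains its norm in the direction $(u,-1)$, as required. □

For the rest of this section, $H$ is a Hilbert space with norm $|\cdot|$, identified with its dual, and "dist" refers to $|\cdot|$. We fix a unit vector $e$ and mutually orthogonal closed subspaces $H_1,H_2,\dots$ of $e^\perp$. The component of $x$ in $H_k$ is $x_k$.

The next lemma is an intermediate value theorem, in the spirit of the Darboux property of gradients [12]. It is essential that every small value of $t$ is attained exactly.

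**LEMMA 3.3.** *Let $c\ne0$, let $0\le r_k\le|c|/25$ with $\sum r_k^2<\infty$, and put*
$$W=\Big\{\sum_{k\ge1}w_k:\ w_k\in H_k,\ |w_k|\le r_k\Big\}.$$
*Suppose that $\varphi:H\to\mathbb R$ is Lipschitz on bounded sets and*
$$\varphi\ge-\operatorname{dist}(\cdot,W)^2,\qquad\inf_W\varphi=0<\varphi(0).$$
*Then there are $M>0$ and an index $k$ with $r_k>0$ such that, for every sufficiently small $t>0$, some $y\in H$ and $\zeta\in\partial_F\varphi(y)$ satisfy*
$$|\zeta_k|=t\,|c-\langle\zeta,e\rangle|,\qquad\max\{|\zeta|^2,\ \operatorname{dist}(y,W)^2,\ \varphi(y)\}\le Mt.$$

PROOF. Changing the signs of $c$ and $e$ if necessary, assume $c>0$. Put $W_j=\{w\in W:w_1=\dots=w_j=0\}$ and $m_j=\inf_{W_j}\varphi\ge0$. Then $m_0=0$. Also $m_j\to\varphi(0)>0$, because the diameters of the sets $W_j$ tend to zero. Fix $k$ with $m_{k-1}=0<m_k$. Then $r:=r_k>0$.

Write $d=\operatorname{dist}(\cdot,W_k)$. We have $\varphi\ge m_k/2$ where $d$ is small, and $\varphi\ge-d^2$ everywhere. Hence
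$$\gamma:=\inf_H\,(\varphi+3d^2)>0.\tag{3.1}$$

For $0<t<1$, define a truncated cone and a function by
$$D=\{w-\tau e:\ w\in H_k,\ t|w|\le\tau\le t(1+t)r\},\qquad\psi(x)=\inf_{z=w-\tau e\in D}[\varphi(x+z)+c\tau].$$
The function $\psi$ is Lipschitz on bounded sets. If $z=w-\tau e\in D$, then $|w|\le r+tr$ and $\tau\le2tr$, so $\operatorname{dist}(x+z,W)\le d(x)+3tr$. Consequently
$$\varphi(x+z)+c\tau+3d(x)^2\ge c\tau+d(x)^2-18t^2r^2.\tag{3.2}$$
On the other hand, take $x=w'+tre$ and $z=w-tre$, with $w'\in W_k$, $w\in H_k$ and $|w|\le r$. Since $m_{k-1}=0$, this gives $\inf(\psi+3d^2)\le ctr+3t^2r^2$.

The function $d^2$ is Fréchet differentiable, with gradient of norm $2d$. By (V) there are $x$ and $\zeta\in\partial_F\psi(x)$ with
$$\psi(x)+3d(x)^2\le ctr+4t^2r^2,\qquad|\zeta|\le6d(x)+t.\tag{3.3}$$
By (3.2) and (3.3), $d(x)^2$ and $|\zeta|^2$ are $O(t)$. In particular, $c':=c-\langle\zeta,e\rangle>0$ for small $t$.

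Let $z_n=w_n-\tau_ne\in D$ be a minimizing sequence for $\psi(x)$. Apply Lemma 3.1 with $h(-z)=c\tau$ for $z\in D$ and $h=\infty$ elsewhere. It shows that $(z_n)$ is minimizing on $D$ for the linear function
$$L(z)=c'\tau+\langle\zeta_k,w\rangle.$$
For fixed $\tau$, the least value of $L$ is $\tau(c'-|\zeta_k|/t)$.

If $|\zeta_k|<tc'$, then $\tau_n\to0$. So $z_n\to0$ and $\psi(x)=\varphi(x)$. For small $t$ this contradicts (3.1) and (3.3).

If $|\zeta_k|>tc'$, then $\tau_n\to t(1+t)r$, and (3.2) gives
$$\psi(x)+3d(x)^2\ge ctr+t^2r(c-18r)\ge ctr+7t^2r^2.$$
This contradicts (3.3).

Therefore $|\zeta_k|=tc'$ and $L(z_n)\to0$. Pass to a subsequence with $\tau_n\to\tau$. Then $|w_n|\le\tau_n/t$ and $\langle-\zeta_k/|\zeta_k|,w_n\rangle\to\tau/t$, so $(w_n)$ converges in norm. Thus $\psi(x)$ is attained at some $z=w-\tau e$.

We have $\psi(x+\xi)\le\varphi(x+z+\xi)+c\tau$, with equality at $\xi=0$. Hence $\zeta\in\partial_F\varphi(y)$ for $y=x+z$. Finally, $\varphi(y)\le\psi(x)\le ctr+4t^2r^2$ and $\operatorname{dist}(y,W)\le d(x)+3tr$. □

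**THEOREM 3.4.** *Let $\|\cdot\|$ be an equivalent norm on $H$ with the following properties.*

(a) *The function $g^*-\frac14|\cdot|^2$ is convex.*

(b) *For each $p$ there are $v\in H$ and a square-summable sequence of numbers $0\le r_k(p)\le|\langle p,e\rangle|/25$ such that $p_k=0$ whenever $r_k(p)>0$, and*
$$g^*(p+\xi)=g^*(p)+\langle v,\xi\rangle+\sum_{k\ge1}r_k(p)|\xi_k|+o(|\xi|).$$

(c) *If $r_k(p)>0$ and $M>0$, then there are arbitrarily small $t>0$ such that $g^*$ is Fréchet differentiable at every $q$ with $|q-p|^2\le Mt$ and $|q_k|=t|\langle q,e\rangle|$.*

*Then the norm is uniformly smooth and satisfies (P1)–(P5).*

PROOF. If $u\in\partial g^*(p)$, then (a) gives $g^*(q)\ge g^*(p)+\langle u,q-p\rangle+\frac14|q-p|^2$. Taking conjugates,
$$g(u+\xi)\le g(u)+\langle p,\xi\rangle+|\xi|^2.\tag{3.4}$$
So the norm is uniformly smooth. By Lemmas 2.2 and 3.2, it suffices to verify (M).

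Let $p\in\partial_FE_\lambda(a)$. Take $v$ and $r_k=r_k(p)$ from (b), and define $W$ as in Lemma 3.3. The support function of $W$ is $\sum r_k|\xi_k|$, so
$$\partial g^*(p)=v+W.\tag{3.5}$$
Let $(u_n)$ be minimizing for $E_\lambda(a)$. By Lemma 3.1,
$$\epsilon_n:=g(u_n)-\langle p,u_n\rangle+g^*(p)\to0.$$
Fenchel's inequality gives $\langle u_n,\xi\rangle\le g^*(p+\xi)-g^*(p)+\epsilon_n$. Using (b) and taking the supremum over $|\xi|=\theta$, we get $\theta\operatorname{dist}(u_n,v+W)\le o(\theta)+\epsilon_n$. Hence
$$\operatorname{dist}(u_n,v+W)\to0.\tag{3.6}$$
When $W=\{0\}$, the sequence converges and the infimum is attained. This argument applies to every envelope at every point, and gives:

$(*)$ If $q\in\partial_FE_\mu(b)$ and $g^*$ is Fréchet differentiable at $q$, then $E_\mu(b)$ is attained.

For $0<\mu<\lambda$ put $\nu=\lambda-\mu$ and
$$\varphi_\mu(y)=\frac{E_\mu(a-\nu(v+y))-E_\lambda(a)}{\nu}+g(v)+\langle p,y\rangle.$$
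Convexity of $g$ gives $E_\lambda(a)\le E_\mu(a-\nu u)+\nu g(u)$ for all $u$. For $w\in W$, (3.5) gives $g(v+w)=g(v)+\langle p,w\rangle$. So (3.4), applied at $v+w$, yields
$$\varphi_\mu(y)\ge g(v)+\langle p,y\rangle-g(v+y)\ge-|y-w|^2.$$
Thus $\varphi_\mu\ge-\operatorname{dist}(\cdot,W)^2$. Moreover $E_\mu(a-\nu u_n)\le f(a-\lambda u_n)+\mu g(u_n)$, which implies $\limsup_n\varphi_\mu(u_n-v)\le0$. By (3.6), $\inf_W\varphi_\mu=0$.

*Case 1: $\varphi_\mu(0)=0$ for all $\mu$.* Then $E_\mu(a-\nu v)=E_\lambda(a)-\nu g(v)$. Let $\mu\downarrow0$. Since $f$ is bounded below, the points at which these infima are attained to within $\mu$ converge to $a-\lambda v$. Lower semicontinuity gives $f(a-\lambda v)\le E_\lambda(a)-\lambda g(v)$. So $E_\lambda(a)$ is attained, and (M) holds with $(\mu,b,q)=(\lambda,a,p)$.

*Case 2: $\varphi_\mu(0)>0$ for some $\mu$.* Then $W\ne\{0\}$, so $c=\langle p,e\rangle\ne0$. Lemma 3.3 supplies $k$ and $M$ and, for each small $t$, a pair $y,\zeta$. Put $b=a-\nu(v+y)$ and $q=p-\zeta$. Then $q\in\partial_FE_\mu(b)$ and $|q-p|^2\le Mt$. Since $p_k=0$, we also have $|q_k|=t|\langle q,e\rangle|$. By (c) and $(*)$, there are arbitrarily small $t$ for which $E_\mu(b)$ is attained.

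All elements of $v+W$ have norm $\|p\|$, and $p$ vanishes on $W$. The bounds on $|\zeta|$, $\operatorname{dist}(y,W)$ and $\varphi_\mu(y)$ therefore give the three estimates in (M) when $t$ is small. □

## 4. Nonexistence of Kadec-type characterizations

From now on,
$$H=\mathbb Re\oplus H_0\oplus H_1\oplus H_2\oplus\cdots$$
is an orthogonal sum in which each $H_k$ is a copy of $\ell_2$. Write $s(p)=\langle p,e\rangle$ and $p_{>k}=\sum_{j>k}p_j$. A set or a function is *invariant* if it is unchanged by every orthogonal map that fixes $\mathbb Re\oplus H_0$ pointwise and preserves each $H_k$.

**LEMMA 4.1.** *Let $A\subset\Delta\times H$ be closed, and let $\epsilon>0$. Suppose that each section $A_\omega$ is invariant, contains $0$, and is closed under multiplication by real scalars. Then there are invariant functions $\kappa_\omega:H\to[0,\infty)$ such that:*

1. *$\kappa_\omega$ vanishes exactly on $A_\omega$, and $\kappa_\omega(tp)=t^2\kappa_\omega(p)$ for $t\in\mathbb R$;*
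2. *$\kappa_\omega$ has an $\epsilon$-Lipschitz gradient;*
3. *if $0\ne p\in A_\omega$, then $\kappa_\omega(q)=O(|q-p|^3)$ as $q\to p$;*
4. *$\omega\mapsto\kappa_\omega$ is continuous for uniform convergence on bounded sets.*

PROOF. For a unit vector $a$, consider the invariant continuous polynomial
$$\Pi_a(q)=(s(q)-s(a))^2+|q_0-a_0|^2+\sum_{k\ge1}(|q_k|^2-|a_k|^2)^2.$$
Suppose that $\Pi_a(q^n)\to0$ for unit vectors $q^n$. After rotating their components in the spaces $H_k$, $k\geq1$, these vectors converge to $a$ componentwise, and hence in norm. So if $(\omega,a)\notin A$, there are a clopen set $U\ni\omega$ and $m\in\mathbb N$ such that $A$ does not meet
$$U\times\{q:|q|=1,\ \Pi_a(q)<1/m\}.$$

Let $\chi(t)=\exp(1/(t-1))$ for $t<1$, and $\chi(t)=0$ otherwise. Put $\beta(0)=0$ and
$$\beta(q)=|q|^2\big[\chi(m\Pi_a(q/|q|))+\chi(m\Pi_a(-q/|q|))\big].$$
This function is $C^\infty$ away from $0$, and its derivative of each order is bounded on the unit sphere. By homogeneity, its gradient is Lipschitz on $H$. All its derivatives vanish at its nonzero zeros.

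The open sets $U\times\{\beta>0\}$ obtained in this way have the complement of $A$ as their union. Countably many of them, $U_j\times\{\beta_j>0\}$, have the same union. Put $\kappa_\omega=\sum_jc_j1_{U_j}(\omega)\beta_j$. Choose $c_j>0$ so small that (2) holds and that the bounds on the unit sphere for the derivatives of $c_j\beta_j$ up to order three are summable. Then (1) and (4) are immediate, and (3) follows from Taylor's formula. □

We can now prove the main result.

**THEOREM 4.2.** *Let $S\in\mathcal S$ and $0<\eta\le1/25$. There are uniformly smooth norms $\|\cdot\|_\omega$, $\omega\in\Delta$, on the separable Hilbert space $H$ with the following properties.*

(i) *$\|x\|_\omega\le|x|\le(1+\eta)\|x\|_\omega$, and $\omega\mapsto\|\cdot\|_\omega$ is continuous for uniform convergence on bounded sets.*

(ii) *If $\omega\in S$, then $\|\cdot\|_\omega$ satisfies all of (P1)–(P5).*

(iii) *If $\omega\notin S$, then $\|\cdot\|_\omega$ satisfies none of (P1)–(P5). In fact, there is a Lipschitz function on $e^\perp$ such that no point outside its hypograph $\Omega$ has a nearest point in $\Omega$.*

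The idea is as follows. The unit balls have flat pieces parallel to the spaces $H_k$, and a closed set can exploit these to avoid having nearest points. By Lemma 3.3, the ratio $|q_k|/|s(q)|$ must then take every small value, as $q$ ranges over subgradients of an envelope. We arrange that certain values of this ratio remove all flat pieces. Enough such values exist precisely when $\omega\in S$.

PROOF. We encode $S$, construct the norms, and then prove (ii) and (iii).

**Encoding $S$.** Take an orthonormal family $(e_\sigma)$ in $H_0$, and identify $\alpha\in\mathbb N^{\mathbb N}$ with $\sum_{n\ge1}2^{-n}e_{\alpha|n}$. The induced metric is a multiple of the usual complete ultrametric. So this identifies $\mathbb N^{\mathbb N}$ with a closed subset $Z$ of the unit ball of $H_0$.

Write $S$ as in (2.1). Choose pairwise disjoint non-empty open intervals $J_{\sigma,m}\subset(0,1/m)$, one for each finite sequence $\sigma$ and each $m\ge1$. The irrationals of an interval are homeomorphic to $\mathbb N^{\mathbb N}$. Hence $S_\sigma$ is the projection of a $G_\delta$ set $R_{\sigma,m}\subset\Delta\times J_{\sigma,m}$. Put
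$$G=\{(\omega,\alpha,t):\ (\omega,t)\in R_{\alpha|n,m}\text{ for some }n,m\}\subset\Delta\times Z\times[0,\infty).$$
This is a union of $G_\delta$ sets lying in the disjoint open sets $\Delta\times Z\times J_{\sigma,m}$, so it is $G_\delta$. Write its complement in $\Delta\times Z\times[0,\infty)$ as the union of closed sets $C_1\subset C_2\subset\cdots$. From (2.1) we obtain two facts.

**(G1)** If $\omega\in S$ and $\alpha\in Z$, there are a neighbourhood $V$ of $\alpha$ in $Z$ and positive numbers $t_m\to0$ with $\{\omega\}\times V\times\{t_m\}\subset G$.

**(G2)** If $\omega\notin S$, there is $\alpha\in Z$ with $(\omega,\alpha,t)\in\bigcup_kC_k$ for all $t\ge0$.

**Construction of the norms.** Put $\rho_k=\eta2^{-k}$ for $k\ge1$. We define functions $\kappa_k$ recursively, suppressing their dependence on $\omega$.

Suppose that $\kappa_j$ is defined for $1\le j<k$. Let $A_k$ consist of $\Delta\times\{0\}$ and of all $(\omega,p)$ with $p\neq0$ such that, with $s=s(p)$,
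$$|p|\le2|s|,\qquad p_0/s\in Z,$$
and, for every $1\le j<k$,
$$(\omega,\ p_0/s,\ |p_j|/|s|)\in C_k\qquad\text{or}\qquad\rho_j|s||p_j|\le\kappa_j(p).\tag{4.1}$$
Both $A_k$ and $\Delta\times\{p:p_{>k}=0\}$ satisfy the hypotheses of Lemma 4.1. Let $\kappa_k'$ and $\kappa_k''$ be the corresponding functions, with $\epsilon=\rho_k^2$, and put $\kappa_k=\kappa_k'+\kappa_k''$. Then
$$\kappa_k(p)=0\iff(\omega,p)\in A_k\ \text{ and }\ p_{>k}=0.\tag{4.2}$$
Since $\kappa_k''$ and its gradient vanish at $p-p_{>k}$, we also have
$$\kappa_k(p)\le\rho_k^2|p_{>k}|^2\quad\text{whenever }(\omega,p)\in A_k.\tag{4.3}$$

Define
$$\Psi_k(p)=\sqrt{\rho_k^2s(p)^2|p_k|^2+\kappa_k(p)^2}-\kappa_k(p),\qquad g^*(p)=\tfrac12|p|^2+\sum_{k\ge1}\Psi_k(p).$$
We have $0\le\Psi_k(p)\le\frac12\rho_k|p|^2$. Moreover, $\Psi_k$ is the supremum of the functions
$$p\mapsto\rho_ks(p)\langle h,p\rangle+(\theta-1)\kappa_k(p),\qquad h\in H_k,\quad|h|^2+\theta^2\le1.$$
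Each of these has a gradient that vanishes at $0$ and has Lipschitz constant at most $\rho_k+4\rho_k^2\le2\rho_k$. Consequently
$$\Psi_k+\rho_k|\cdot|^2\text{ is convex, and }\Psi_k\text{ is }2\rho_kR\text{-Lipschitz on }\{|p|\le R\}.\tag{4.4}$$

It follows that $g^*-\frac14|\cdot|^2$ is convex. Also $g^*$ is even, invariant and homogeneous of degree two, and $|p|^2\le2g^*(p)\le(1+\eta)|p|^2$. Hence $\sqrt{2g^*}$ is the dual norm of an invariant norm $\|\cdot\|_\omega$, which is uniformly smooth by (3.4). Each $\Psi_k$ depends continuously on $\omega$, and the series converges uniformly on bounded sets, uniformly in $\omega$. This proves (i), together with condition (a) of Theorem 3.4.

We next check condition (b), which is trivial at $p=0$. For $p\ne0$ put
$$I(p)=\{k\ge1:\ p_k=0\text{ and }\kappa_k(p)=0\}.$$
By (4.2), $\kappa_k(p)=0$ implies $s(p)\ne0$. So for $k\notin I(p)$ the expression under the square root is positive, and $\Psi_k$ is Fréchet differentiable at $p$. For $k\in I(p)$, the inequality $\big|\Psi_k(q)-\rho_k|s(q)||q_k|\big|\le\kappa_k(q)$ gives
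$$\Psi_k(p+\xi)=\rho_k|s(p)||\xi_k|+o(|\xi|).$$
The summable Lipschitz bounds in (4.4) allow us to add these expansions. Thus (b) holds with
$$r_k(p)=\rho_k|s(p)|\ \text{ for }k\in I(p),\qquad r_k(p)=0\ \text{ otherwise}.$$
In particular, (3.5) holds for every $\omega$, and $g^*$ is Fréchet differentiable at $p$ when $I(p)=\emptyset$.

**Proof of (ii).** Let $\omega\in S$. We verify condition (c) of Theorem 3.4.

Let $k\in I(p)$ and $M>0$. By (4.2), $\alpha=p_0/s(p)\in Z$. Take $V$ and $(t_m)$ from (G1). Consider any $q$ with $|q-p|^2\le Mt_m$ and $|q_k|=t_m|s(q)|$. For all large $m$, independently of $q$, the following hold:

- $|s(q)|\ge|s(p)|/2$, and hence $q_k\ne0$;
- if $q_0/s(q)\in Z$, then $q_0/s(q)\in V$;
- $\kappa_k(q)<\rho_ks(q)^2t_m=\rho_k|s(q)||q_k|$, because $\kappa_k(q)=O(t_m^{3/2})$ by Lemma 4.1(3).

Suppose that $i\in I(q)$. Then $q_i=0$ and $q_{>i}=0$, so $k<i$. Also $(\omega,q)\in A_i$. Hence $q_0/s(q)\in V$ and $(\omega,q_0/s(q),t_m)\in G$. Both alternatives in (4.1), in the definition of $A_i$, now fail for $j=k$. This is a contradiction. So $I(q)=\emptyset$, and Theorem 3.4 gives (ii).

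**Proof of (iii).** Let $\omega\notin S$, and take $\alpha$ from (G2). Let $(e_{k,n})_n$ be an orthonormal basis of $H_k$. For $x\in H_k$ put
$$f_k(x)=\inf_{n\ge1}\Big[\frac{\rho_k^2}{n}+\big(\rho_k^2-\langle x,e_{k,n}\rangle\big)_+\Big].$$
The device of staggering heights along a weakly null sequence goes back to Konjagin's example; see [1, 10].

The function $f_k$ is 1-Lipschitz. The brackets are positive and tend to $\rho_k^2$, so $0<f_k\le\rho_k^2$. Also
$$f_k(x+\rho_k^2e_{k,n})\to0\quad\text{as }n\to\infty,\ \text{ for every }x\in H_k.\tag{4.5}$$
Define
$$\Phi(x)=\langle x,e+\alpha\rangle+\sum_{k\ge1}2^{-k}f_k(x_k),\qquad\Omega=\{x:\Phi(x)\le0\}.$$
The set $\Omega$ is the hypograph of a Lipschitz function on $e^\perp$.

Suppose that $a\notin\Omega$ has a nearest point $z\in\Omega$, and put $u=a-z$. Then $\Phi>0$ on the open ball with centre $a$ and radius $\|u\|_\omega$. Hence $\Phi\ge0$ on the closed ball, and $\Phi(z)=0$. Choose $p\ne0$ with $u\in\partial g^*(p)$, and write $s=s(p)$.

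If $\langle p,\xi\rangle>0$, then by (3.4) the point $z+\theta\xi$ lies in the open ball for small $\theta>0$. Therefore
$$0<\Phi(z+\theta\xi)\le\theta\big(\langle\xi,e+\alpha\rangle+|\xi_{>0}|\big).$$
By the bipolar theorem, $p$ belongs to the closed convex cone
$$\{t(e+\alpha+h):\ t\ge0,\ h=h_{>0},\ |h|\le1\}.$$
Thus
$$s>0,\qquad p_0=s\alpha,\qquad|p_{>0}|\le s,\qquad|p|\le2s.\tag{4.6}$$

Choose $k_0$ with $\rho_{k_0}\le s/3$. We claim that
$$\rho_ks|p_k|<\kappa_k(p)\qquad\text{for all }k\ge k_0.\tag{4.7}$$
Suppose this fails for some $k\ge k_0$. We first find $u'\in\partial g^*(p)$ with $u'-u\in H_k$ and $|u'_k|\ge\rho_ks/3$.

If $p_k=0$, then $k\in I(p)$. By (3.5), the $k$th component of $u$ can be moved over a ball of radius $\rho_ks$ without leaving $\partial g^*(p)$. This provides $u'$.

If $p_k\ne0$, note that $g^*-\Psi_k$ is convex by (4.4), and is unchanged when $p_k$ is replaced by $-p_k$. So its value at $p-p_k$ is at most its value at $p$. Since $\Psi_k(p-p_k)=0$ and $\kappa_k(p)\le\rho_ks|p_k|$,
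$$\langle u,p_k\rangle\ge g^*(p)-g^*(p-p_k)\ge\Psi_k(p)\ge(\sqrt2-1)\rho_ks|p_k|.$$
In this case we take $u'=u$.

In both cases $\|u'\|_\omega=\|u\|_\omega$ and $|u_k'|\ge\rho_k^2$. The unit ball is convex and invariant, so the vectors $u^n=u-u_k-\rho_k^2e_{k,n}$ satisfy $\|u^n\|_\omega\le\|u\|_\omega$. But (4.5) gives
$$\Phi(a-u^n)\to\Phi(z)-2^{-k}f_k(z_k)<0.$$
This contradicts $\Phi\ge0$ on the closed ball, and proves (4.7).

By (G2), there is $m\ge k_0$ such that $C_m$ contains the finitely many triples $(\omega,\alpha,|p_j|/s)$ with $1\le j<k_0$. For $j\ge k_0$, the second alternative in (4.1) holds by (4.7). Together with (4.6), this shows that $(\omega,p)\in A_k$ for every $k\ge m$. Now (4.3), (4.6) and (4.7) give
$$|p_k|<\rho_k|p_{>k}|\qquad\text{for all }k\ge m.$$
Squaring and summing, we obtain
$$\sum_{k\ge m}|p_k|^2<\Big(\sum_{k\ge m}\rho_k^2\Big)\sum_{k\ge m}|p_k|^2,$$
which is impossible. So no point outside $\Omega$ has a nearest point, and (P5) fails. By Lemma 2.2, (P1)–(P4) fail as well. □

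**COROLLARY 4.3.** *Let (P) be any one of (P1)–(P5). There is no set $\mathcal C\in\sigma(\Sigma^1_1)$ of equivalent norms on $\ell_2$ such that a uniformly smooth equivalent norm satisfies (P) if and only if it belongs to $\mathcal C$. In particular, no Kadec-type condition characterizes (P), and the set of norms satisfying (P) is neither analytic nor coanalytic.*

PROOF. By Lemma 2.3, choose $S\in\mathcal S\setminus\sigma(\Sigma^1_1)$. The map $\omega\mapsto\|\cdot\|_\omega$ of Theorem 4.2 is Borel. If $\mathcal C$ existed, its preimage under this map would equal $S$ and would belong to $\sigma(\Sigma^1_1)$. □

## 5. An extremal characterization for $\ell_2$-sums

For spaces in which every feature of the norm is repeated infinitely often, the Lau–Konjagin condition turns out to be the right one. No smoothness or convexity of the norm is assumed here.

**THEOREM 5.1.** *Let $Y$ be a Banach space and $X=\ell_2(Y)$. Then each of (P2), (P4) and (P5) holds in $X$ if and only if $Y$ is reflexive and its norm is Kadec.*

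PROOF. Suppose that $Y$ is reflexive and Kadec. Then so is $X$, because weak convergence together with convergence of norms forces convergence of the norm of each coordinate.

We argue as in [1]. Let $p\in\partial_FE_\lambda(a)$, and take a minimizing sequence with $u_n\to u$ weakly. By Lemma 3.1 it is minimizing for $g-p$, so $g(u_n)\to g(u)$. Hence $u_n\to u$ in norm, and $E_\lambda(a)$ is attained. Thus (M) holds, and Lemmas 3.2 and 2.2 give (P2), (P4) and (P5).

Conversely, assume (P5). Applying it to hyperplanes and using James' theorem shows that $X$, and hence $Y$, is reflexive.

Suppose that $Y$ is not Kadec. There are unit vectors $y_n,y$ and $c>0$ with $y_n\to y$ weakly and $\|y_n-y\|\ge3c$. Choose unit functionals $y^*$ and $h_n$ that norm $y$ and $y_n-y$, respectively. Passing to a subsequence, we may assume that $h_n\to h$ weakly and that $w_n=(h_n-h)/2$ satisfies $\langle w_n,y_n\rangle\ge c$. For $v\in Y$ and $x\in X$ put
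$$f_k(v)=\inf_{n\ge1}\Big[\frac{4^{-k}}n+\big(4^{-k}+\langle w_n,v\rangle\big)_+\Big],\qquad\Phi(x)=\sum_{k\ge1}2^{-k}\big[2\langle y^*,x_k\rangle+f_k(x_k)\big].$$
As before, $f_k$ is 1-Lipschitz and $0<f_k\le4^{-k}$. So $\Phi$ is 3-Lipschitz, and $\Omega=\{\Phi\le0\}$ is a non-empty closed proper subset of $X$.

Let $z\in\Omega$ be nearest to some $a\notin\Omega$, and put $u=a-z$. Then $\Phi(z)=0$ and
$$\Phi(a-u')\ge-3(\|u'\|-\|u\|)_+\qquad\text{for all }u'\in X.\tag{5.1}$$
Let $u'$ be obtained by adding $\theta y$, $\theta>0$, to the $k$th coordinate of $u$. Then
$$\Phi(a-u')\le-2^{-k}\theta,\qquad\|u'\|^2\le\|u\|^2+2\theta\|u_k\|+\theta^2.$$
Letting $\theta\downarrow0$ in (5.1) gives $\|u_k\|\ge2^{-k}\|u\|/3$. We can therefore fix $k$ with $c\|u_k\|>4^{-k}$.

Now replace $u_k$ by $\|u_k\|y_n$, which does not change $\|u\|$. As $n\to\infty$,
$$\langle y^*,a_k-\|u_k\|y_n\rangle\to\langle y^*,a_k\rangle-\|u_k\|\le\langle y^*,z_k\rangle,\qquad f_k(a_k-\|u_k\|y_n)\to0<f_k(z_k).$$
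For large $n$ this contradicts (5.1). □

REMARK. Every Bochner space $L_2([0,1];Y)$ is isometric to its own $\ell_2$-sum. So such a space satisfies the proximal extremal principle exactly when it is reflexive and its own norm is Kadec.

REMARK. For $\alpha\in Z$, the functional $p=e+\alpha$ satisfies $1\in I(p)$. Hence each unit sphere in Theorem 4.2 contains a translate of a ball of $H_1$, and none of these norms is Kadec or strictly convex. With Theorem 5.1, this shows that the proximal extremal principle is not preserved by infinite $\ell_2$-sums.

REMARK. We have not proved Corollary 4.3 within the class of strictly convex norms, nor determined the exact complexity of (P1)–(P5). Counting quantifiers gives the upper bound $\Pi^1_2$ for (P5).
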